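# How Large Must an Online Matching Market Be?

Claude

*Autonomous unpublished manuscript*

*We study greedy online matching with ordinal preferences and indifferences. In each of $T$ periods, $n$ agents arrive independently from a known, time-varying distribution, and every object has at least $n$ units. Highsmith (2026) obtains asymptotic efficiency in a fixed regular market as $n$ grows. We determine how large $n$ must be in the worst case over markets. Efficiency after deleting a vanishing share of agents and units is attainable if and only if $n/T\to\infty$. Prices based on median stock-out times attain the optimal rate, whereas re-solving the expected market, as Highsmith's mechanism does, requires $n/T^2\to\infty$. Approaching an exactly efficient matching is attainable if and only if $n/T^2\to\infty$. When agents with one strict preference over bundles are admitted, the required size is either polynomial or exponential in $T$, and we characterize which.* (JEL C78, D47)

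## 1 Introduction

A hospital does not keep a suitable bed from today's patient in order to save it for tomorrow's. Highsmith (2026) calls this constraint *greedy allocation*. Across periods, the designer's only instrument is then the way she resolves indifferences. Highsmith's Sequential Equilibrium Mechanism (SEM) resolves them with equilibrium prices for the expected market. Under a regularity condition, a selection of SEM is asymptotically efficient when the horizon $T$ and the objects are fixed and the market is replicated $n$ times. Its performance in finite markets is left open.

One might expect a large supply of each object to be enough. Without the greedy constraint it is: sampling error affects a share $O(1/\sqrt n)$ of the agents, whatever the horizon. We show that the constraint changes this. An agent who misses her first choice must be given her second, which displaces a later agent, who displaces another. A single forecast error is paid for many times.

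We use two measures of inefficiency. The *defect* of a matching counts the agents and unassigned units that must be deleted to make the rest Pareto efficient. Its *distance* counts the agents who must be reassigned to make the whole matching Pareto efficient. The table gives our worst-case results when the number of objects is unrestricted. For unit demand, the theorems also give the dependence on that number.

| Mechanism | Measure | Expected loss per agent | Size needed for vanishing loss |
|---|---|---|---|
| Not greedy (benchmark) | defect | $O(1/\sqrt n)$ | any $n\to\infty$ |
| Best greedy | defect | $\Theta(\min\{1,\sqrt{T/n}\})$ | $n\gg T$ |
| SEM (common price shock) | defect | $\Omega(\min\{1,T/\sqrt n\})$ | at least $n\gg T^2$ |
| Best greedy | distance | $\Theta(\min\{1,T/\sqrt n\})$ | $n\gg T^2$ |

So SEM can be improved by a polynomial factor, and the second row is the limit of that improvement. The gap can be extreme. When $\sqrt n\ll T\ll n$, there are markets in which almost all agents under SEM can be paired into Pareto-improving swaps, while our mechanism has vanishing defect per agent.

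Bundles can make matters much worse. If losing one object can change an agent's demand for two others, forecast errors can double repeatedly, and $n$ must be exponential in $T$. Otherwise a polynomial size suffices.

### Literature Contribution

**Pseudomarkets.** The model, the greedy constraint, and the use of budgets that fall over time come from Highsmith (2026), who builds on Hylland and Zeckhauser (1979). His Example 1 rules out exact efficiency with two agents, and our constructions use the same dilemma as a component. Our contribution is to show how such errors compound and to match the resulting bounds. Measuring efficiency after adjusting agents and supplies follows Budish (2011) and Nguyen, Teytelboym, and Vardi (2023). The latter allocate bundles online without the greedy constraint.

**Online Matching.** Square-root losses without the greedy constraint are standard (Gallego and van Ryzin 1994; Alaei, Hajiaghayi, and Liaghat 2012), and we include that bound only as a benchmark. Median thresholds go back to Samuel-Cahn (1984). Dütting et al. (2024) use prices at which every item sells with probability one half. We adapt this idea to the *time* at which an object sells out.

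**Large Markets.** Che and Kojima (2010) and Azevedo and Leshno (2016) take limits with a fixed set of objects. Arnosti (2022) corrects the continuum model for finite capacities using self-consistent cutoff distributions, which is close in spirit to our equilibrium. Vijaykumar (2021) gives a sharp condition for the cutoffs of random serial dictatorship to concentrate when there are many objects. These papers do not address the online resolution of indifferences, without which serial dictatorship is already ex-post efficient.

Section 2 gives the model. Section 3 states the lower bounds, Section 4 the mechanisms and the comparison with SEM, and Section 5 the extension to bundles. Proofs are in the Appendix.

## 2 Preliminaries

We use the replica markets of Highsmith (2026). A market $\mathcal M$ and its $n$-replica $\mathcal M_n$ consist of the following.

1. **Objects.** There is a set $X$ of at most $m$ objects. Object $x$ has $q_x=ns_x$ units, where $s_x$ is a positive integer. A null option $o$ has unlimited supply.
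2. **Agents.** There are finitely many types. Each has an arrival period and a complete, transitive preference over $X\cup\{o\}$. When we list a preference, omitted objects rank below $o$. An *idle* type ranks every object below $o$.
3. **Arrivals.** In each period $t=1,\dots,T$, $n$ agents arrive with types drawn from $f^t$. All draws are independent.

Throughout, we write
$$N=nT,\qquad \kappa=\min\{m,T\}.$$
At most $\kappa$ objects can run out in any matching.

An *online mechanism* knows $\mathcal M$ and $n$. In each period it sees all $n$ arrivals and assigns them irrevocably, possibly at random. It is *greedy* if, whenever an agent strictly prefers $x\in X\cup\{o\}$ to her assignment, $x$ is out of stock at the end of her period.

### 2.1 Measuring Inefficiency

Highsmith defines asymptotic efficiency through a limit of lotteries. To obtain finite-market statements, we evaluate the realized matching $a$ of the realized agents.

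**Definition 1.** A *deletion* removes one agent together with her assignment, or one unassigned unit. The *defect* $\delta(a)$ is the least number of deletions after which $a$ is Pareto efficient in the remaining economy. The *distance* $\rho(a)$ is the least number of agents on whom $a$ differs from a Pareto efficient matching.

Both measures are zero exactly at efficient matchings. An *improving swap* is a pair of agents who can exchange assignments so that one gains and neither loses. If $a$ has $k$ disjoint improving swaps, then $\delta(a)\ge k$ and $\rho(a)\ge k$.

### 2.2 A Basic Example

Fix a positive integer $s$ and let $h=sn$. A *block* is a run of $s$ periods in which all $h$ arrivals have one given preference.

**Example 1 (the relay).** There are $K$ stages. Stage $j$ consists of objects $u_j$ and $v_j$, with $h$ units each. Arrivals come in three phases.

1. For $j=1,\dots,K$, a block of $\mathsf A_j:\ u_j\sim v_j\succ o$.
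2. A *source*. Each of its agents either ranks all relay objects below $o$, or has the preference $z\succ u_1\succ v_1\succ o$ for some object $z$ outside the relay.
3. For $j=1,\dots,K$, a block of $\mathsf C_j:\ v_j\succ u_j\succ u_{j+1}\succ v_{j+1}\succ o$, omitting $u_{K+1}$ and $v_{K+1}$.

Let $U_j$ be the stock of $u_j$ after the first phase. Let $W$ be the number of source agents assigned to stage 1.

**Lemma 1.** *Under any greedy mechanism, the relay has $\sum_{j=1}^K|W-U_j|$ disjoint improving swaps.*

Each $U_j$ is thus a guess at $W$, made before the source arrives. The same $W$ passes through every stage, so its randomness is charged $K$ times.

## 3 Lower Bounds

Below, $c>0$ is an absolute constant.

**Theorem 1.** *For all $m,T\ge4$, there are markets $\mathcal M$ and $\mathcal M'$ with $T$ periods and at most $m$ objects such that, for every $n$ and every greedy online mechanism:*

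*(i) in $\mathcal M_n$, $\;E[\delta]/N\ge c\min\{1,\kappa/\sqrt N\}$;*

*(ii) in $\mathcal M'_n$, $\;E[\rho]/N\ge c\min\{1,\kappa^{3/2}/\sqrt N\}$.*

The theorem imposes no fairness, incentive, or computational requirement. Taking $m=T=n$ in part (i) shows that a constant share of agents can be in improving swaps even when every object has arbitrarily many units.

Part (i) feeds the relay with a source whose standard deviation is of order $\sqrt N$. Part (ii) adds up the absolute errors of many small submarkets and sends the total down a chain of displaced agents. It has the following consequence.

**Corollary 1.** *Along any sequence with $T/\sqrt n\to\infty$, there are markets in which every realization admits a matching that gives all agents a first choice, yet under any greedy online mechanisms the share receiving a first choice tends to zero in probability.*

## 4 Optimal Mechanisms

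Our greedy mechanisms are serial dictatorships. Order each period's arrivals at random and number all agents $k=1,\dots,N$. Their types $\theta_k$ are independent. The mechanism refines agent $k$'s preference to a strict order and gives her the best option in stock.

### 4.1 Median Equilibria

Let $\mu$ be a lottery over linear orders of $X\cup\{o\}$. In the mechanism $\mathrm{SD}(\mu)$, each agent's ties are broken by an independent draw from $\mu$. Let $\tau_x$ be the index of the agent who takes the last unit of $x$, with $\tau_x=N+1$ if $x$ never runs out. In particular, $\tau_o=N+1$.

**Definition 2.** A pair $(\tau^*,\mu)$ with $\tau^*\in[1,N+1]^{X\cup\{o\}}$ is a *median equilibrium* if:

1. $\tau^*_x>\tau^*_y$ implies that every order in the support of $\mu$ ranks $x$ above $y$;
2. under $\mathrm{SD}(\mu)$, $\Pr(\tau_x\le\tau^*_x)\ge\frac12$ and $\Pr(\tau_x\ge\tau^*_x)\ge\frac12$ for every $x$.

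Interpret $p_x=N+1-\tau^*_x$ as a price and $N+1-k$ as agent $k$'s budget. The first condition breaks ties toward cheaper objects. The second replaces market clearing: an object becomes unaffordable at the median time at which it actually runs out.

**Theorem 2.** *Every $\mathcal M_n$ has a median equilibrium.*

**Theorem 3.** *For every $\mathcal M_n$ and every median equilibrium, $\mathrm{SD}(\mu)$ is greedy and strategyproof, and*
$$E[\delta]/N\le 4\kappa/\sqrt N\le4\sqrt{T/n}.$$

This matches Theorem 1(i) in all three parameters. It requires no regularity and does not depend on the number of types.

The difficulty is that stock-out *times* need not concentrate, since a few units can remain for many periods. The proof works with stock *levels*, which do concentrate. It shows that few agents demand an object while its availability is in doubt.

### 4.2 The Planned Dictatorship

For distance, a plan based on expected demand is optimal. Represent each type $\theta$ by a utility function $u_\theta$. A *plan* gives each position $k$ and type $\theta$ a lottery, with expected use of each object at most its supply. Let $V_k$ be the expected utility of position $k$. Choose a plan that maximizes $(V_1,\dots,V_N)$ lexicographically. This is a fractional form of serial dictatorship with indifferences (Svensson 1994).

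Agent $k$ independently draws a recommendation $d_k$ from her lottery. The *planned dictatorship* breaks her ties by putting $d_k$ first in its indifference class.

**Theorem 4.** *In every $\mathcal M_n$:*

*(i) the planned dictatorship is greedy and has $E[\rho]/N\le6\kappa^{3/2}/\sqrt N$;*

*(ii) the non-greedy mechanism that assigns $d_k$ if it is in stock, and $o$ otherwise, has $E[\delta]/N\le\sqrt{2/n}$.*

Part (i) matches Theorem 1(ii). Part (ii) shows that the growth of the defect with the horizon is caused by the greedy constraint.

### 4.3 Comparison to SEM

A fractional allocation is *greedy* if any option that an agent strictly prefers to something in the support of her lottery is fully allocated to weakly earlier periods. It is *ordinally efficient* if no feasible allocation stochastically dominates it for all agents, strictly for a positive mass.

**Definition 3.** A greedy online mechanism is *certainty-equivalent* if, in each period, it:

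1. computes a greedy, ordinally efficient fractional allocation of the remaining stock to the current arrivals and the expected future arrivals;
2. gives each current arrival an option in the support of her lottery.

Highsmith's Theorems 1 and 2 state that, with his greedy budgets and a common price shock (his Assumptions 1–4), every price equilibrium allocation is greedy and ordinally efficient. His Theorem 5 states that SEM is greedy. So this version of SEM is certainty-equivalent under every equilibrium selection.

**Theorem 5.** *For all $m,T\ge4$, there is a market with $T$ periods and at most $m$ objects in which, for every $n$, every certainty-equivalent mechanism has*
$$E[\delta]/N\ge c\min\{1,\kappa^{3/2}/\sqrt N\}.$$
*Moreover, along any sequence with $T/\sqrt n\to\infty$, there are markets in which, under any such mechanisms, disjoint improving swaps cover a share of agents tending to one in probability.*

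The cause is bias. An object whose expected demand equals its supply has no overflow in the expected market, but its expected overflow is of order $\sqrt n$. These errors all have the same sign and add up. Re-solving does not help, because the indifferent agents are placed before any error is seen. Median prices account for the overflow in advance.

## 5 Extensions

Highsmith notes that his equilibria also exist under combinatorial demand. We ask how large such markets must be.

Agents now receive sets of objects, and $o$ is the empty set. A mechanism is greedy if no agent strictly prefers a set composed of objects that she holds or that are in stock at the end of her period. The defect is defined as before.

Fix a strict preference $R$ over the subsets of an $r$-element set $Y$. Let $\mathrm{Ch}(A)$ be the best subset of $A\subseteq Y$. In an *$R$-market*, each type either has unit demand, with indifferences allowed, or is a copy of $R$ on some $r$ objects. A copy ranks sets containing any other object below $o$.

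**Definition 4.** $R$ is *one-for-one* if $\mathrm{Ch}(A)$ and $\mathrm{Ch}(A\setminus\{x\})$ differ in at most one object other than $x$, for all $x\in A\subseteq Y$.

Substitutable preferences that obey the law of aggregate demand (Hatfield and Milgrom 2005) are one-for-one. So is a demand for a single complementary pair. The preference $\{x\}\succ\{y,y'\}\succ o$ is not. It describes a patient who needs either an intensive-care bed, or a ward bed together with a monitor.

**Theorem 6.** *There is a constant $C_r$, depending only on $r$, such that:*

*(i) If $R$ is one-for-one, every $R$-market has a greedy online mechanism with $E[\delta]/N\le C_rT/\sqrt n$.*

*(ii) If $R$ is not one-for-one and $T\ge4r+12$, there is an $R$-market in which, for every $n$, every greedy online mechanism has $E[\delta]/N\ge c\min\{1,2^{T/20}/\sqrt n\}$.*

*(iii) For any $R$, every $R$-market has a greedy online mechanism with $E[\delta]/N\le C_r8^{rT}/\sqrt n$, and a non-greedy one with $E[\delta]/N\le C_r/\sqrt n$.*

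For a small fixed defect per agent, the required $n$ is therefore $O(T^2)$ in the first case and $2^{\Theta(T)}$ in the second. Bundles of size two already produce the exponential case.

## 6 Conclusion

Under greedy allocation, whether a market is large depends on its supply relative to its horizon. We have found the worst-case rates for unit demand and the boundary between polynomial and exponential size for bundles.

Three questions remain. Our lower bounds use arrival distributions that vary over time, and the stationary rates may be smaller. Median equilibria come from a fixed-point theorem, and we give no efficient algorithm for them. Finally, we attain the two optimal rates with two different mechanisms, and do not know whether one mechanism attains both.

## A Proof Appendix

### Proof of Lemma 1

Greediness places all $\mathsf A_j$ agents in stage $j$. Of these, $h-U_j$ hold $u_j$ and $U_j$ hold $v_j$. This leaves $U_j$ units of $u_j$ and $h-U_j$ units of $v_j$.

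Call an agent an *entrant* of stage $j$ if she is assigned there and belongs to the source (for $j=1$) or to $\mathsf C_{j-1}$. Stage 1 has $W\le h$ entrants. Suppose stage $j$ has $W$ entrants. They prefer $u_j$ to $v_j$ and arrive before $\mathsf C_j$, so exactly $(W-U_j)^+$ of them hold $v_j$. The $h$ agents of $\mathsf C_j$ then take the remaining $h-W$ units, of which $(U_j-W)^+$ are units of $u_j$. If $j<K$, the other $W$ enter stage $j+1$, which has $h$ free units. By induction, every stage has $W$ entrants.

If $W>U_j$, pair the $W-U_j$ entrants holding $v_j$ with $\mathsf A_j$ agents holding $u_j$, of whom there are $h-U_j\ge W-U_j$. If $W<U_j$, pair the $U_j-W$ agents of $\mathsf C_j$ holding $u_j$ with $\mathsf A_j$ agents holding $v_j$, of whom there are $U_j$. Each pair is an improving swap within stage $j$, so all pairs are disjoint. ∎

We need one elementary estimate. Let $\gamma=3/32$.

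**Lemma A.1.**

*(a) If $D\sim\mathrm{Bin}(\ell,\frac12)$, each of the events $D\ge\ell/2+\sqrt\ell/4$ and $D\le\ell/2-\sqrt\ell/4$ has probability at least $\gamma$.*

*(b) If $Y_1,\dots,Y_L\ge0$ and $\Pr(Y_i\ge b)\ge\gamma$ for each $i$, then $E\min\{h,\sum_iY_i\}\ge\gamma\min\{h,Lb\}$.*

**Proof.** (a) The variable $G=(D-\ell/2)^2$ has $EG=\ell/4$ and $EG^2\le3(EG)^2$. The Paley–Zygmund inequality gives $\Pr(G\ge\ell/16)\ge3/16$, and the two tails are symmetric.

(b) If $J$ of the $Y_i$ are at least $b$, then $\min\{h,\sum_iY_i\}\ge(J/L)\min\{h,Lb\}$. Take expectations. ∎

### Proof of Theorem 1 and Corollary 1

Set $K=\lfloor\kappa/4\rfloor$, $s=\lfloor T/(4K)\rfloor$, and $h=sn$. Then
$$K\ge\kappa/8,\qquad Kh\ge N/8.\tag{1}$$
Each market below uses at most $3K\le m$ objects and $4Ks\le T$ periods. Any remaining periods have idle arrivals. Neither market depends on $n$.

**Claim 1: Part (i) holds.** Use the relay with one further object $z$, which has $Kh$ units. The source lasts $2Ks$ periods. Each source agent has the preference $z\succ u_1\succ v_1\succ o$ with probability $\frac12$, and is otherwise idle. Greediness forces
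$$W=\min\{h,(D-Kh)^+\},\qquad D\sim\mathrm{Bin}(2Kh,\tfrac12).$$
The variable $W$ is independent of the $U_j$, and zero is a median of $W$. A median minimizes expected absolute deviation, so $E|W-U_j|\ge EW$. Lemmas 1 and A.1 give
$$E[\delta]\ge K\gamma\min\{h,\sqrt{2Kh}/4\}.$$
The claim follows from (1).

**Claim 2: Part (ii) holds.** Take objects $x_i,y_i$ for $i\le L$ and $z_j$ for $j\le K$, each with $h$ units. There are three phases.

1. For each $i$, a block of $x_i\sim y_i\succ o$.
2. For each $i$, $s$ periods in which agents have the preference $x_i\succ z_1\succ o$ or $y_i\succ z_1\succ o$, with equal probabilities. Let $D_i\sim\mathrm{Bin}(h,\frac12)$ count the former.
3. For $j=1,\dots,K$, a block of $z_j\succ z_{j+1}\succ o$, omitting $z_{K+1}$.

Everyone can receive a first choice: serve the second and third phases, and give the first phase the remaining $h$ units of each pair $x_i,y_i$. Every Pareto efficient matching therefore gives everyone a first choice. So $\rho$ is at least the number of agents who do not get one.

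A greedy mechanism leaves $U_i$ units of $x_i$ and $h-U_i$ units of $y_i$ after the first phase, where the $U_i$ are independent of the $D_i$. Then $|D_i-U_i|$ agents of group $i$ miss their first choice. Hence
$$V=\min\Big\{h,\sum_i|D_i-U_i|\Big\}$$
second-phase agents take $z_1$. By induction on $j$, exactly $V$ agents in each third-phase block miss $z_j$, and they take $z_{j+1}$ if $j<K$. Thus $\rho\ge KV$.

Conditional on $U_1,\dots,U_L$, the events $|D_i-U_i|\ge\sqrt h/4$ are independent. Each has probability at least $\gamma$ by Lemma A.1(a). With $L=K$, Lemma A.1(b) gives
$$E[\rho]\ge\gamma\min\{Kh,\;K^{3/2}\sqrt{Kh}/4\}.$$
The claim follows from (1).

**Claim 3: Corollary 1 holds.** In Claim 2, take instead $s=1$, $L=\lceil(T\sqrt n)^{1/2}\rceil$, and $K=T-2L$. Then $L/\sqrt n\to\infty$ and $L/T\to0$. By Chebyshev's inequality, at least $\gamma L/2$ of the events above occur with probability tending to one. For large $L/\sqrt n$, this forces $V=n$. So a share $K/T\to1$ of agents miss their first choice. ∎

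### Proof of Theorem 2

Map $(\tau^*,\mu)$ to the set of pairs $(\tau',\mu')$ such that each $\tau'_x$ is a median of $\tau_x$ under $\mathrm{SD}(\mu)$, and $\mu'$ satisfies condition 1 for $\tau^*$. The domain is compact and convex. Each value is a product of nonempty closed intervals and a nonempty face of a simplex.

The graph is closed. The law of $\tau_x$ has finite support and is continuous in $\mu$. Hence $\Pr(\tau_x\le t)$ and $\Pr(\tau_x\ge t)$ are upper semicontinuous in $(\mu,t)$, and a limit of medians is a median. Also, a strict inequality $\tau^*_x>\tau^*_y$ at a limit point holds eventually along the sequence, so condition 1 passes to the limit. Kakutani's theorem gives a fixed point, which is a median equilibrium. ∎

The next lemma is a vacancy-chain argument, in the spirit of Blum, Roth, and Rothblum (1997). Strict unit-demand preferences are one-for-one.

**Lemma A.2.** *Run serial dictatorship twice with the same strict one-for-one preferences, from stocks that differ by one unit of one object. After every agent, the stocks differ by at most one unit of one object. The number of agents with different assignments is at most the number of objects that end out of stock in both runs. With unit demand, the run that starts with the extra unit always has weakly more stock.*

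**Proof.** Suppose the extra unit is of $x$. An agent chooses differently only if it is the last unit of $x$ and she takes it. Then $x$ is out of stock in both runs, which can happen only once per object. Her two choices differ in at most one other object, which carries the new difference. With unit demand, she takes that object in the run that lacked $x$. ∎

### Proof of Theorem 3

Each agent receives a favorite option among those in stock, and her report does not affect that stock. So the mechanism is greedy and strategyproof.

Call $x$ *affordable* for agent $k$ if $\tau^*_x\ge k$, and *priced* if $p_x>0$. In this proof, $d_k$ denotes her best affordable option under her refined order, and $a_k$ her assignment. Let $Q_x(k)$ be the stock of $x$ after agent $k$, and let $\bar Q_x(k)$ be its mean. Define
$$\Lambda=\sum_{x\text{ priced}}Q_x(\lfloor\tau^*_x\rfloor),\qquad H=\#\{k: d_k\text{ is out of stock at }k\text{'s turn}\}.$$
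Then $\Lambda$ is the number of agents assigned an unaffordable object, plus the number of priced units left unassigned.

**Claim 1: $\delta\le\Lambda+H$.** If $a_k\ne d_k$, then either $d_k$ is out of stock or $a_k$ is unaffordable. Delete all such agents and all unassigned priced units. This takes at most $\Lambda+H$ deletions.

Consider a remaining agent $k$ and an option $y$ that she weakly prefers to $d_k$. If $y$ is unaffordable, then $p_y>p_{d_k}$. If $y$ is affordable, she is indifferent, and her tie-breaking order ranks $d_k$ weakly above $y$. Condition 1 then gives $p_y\ge p_{d_k}$. A Pareto improvement would therefore strictly raise the total price of assigned units. This is impossible, because all remaining priced units are assigned.

**Claim 2: $\Pr(Q_x(k)=0)\le g(\bar Q_x(k))$, where $g(u)=v/(v+u^2)$ and $v=N/4$.** The stock is a function of $N$ independent pairs, each consisting of a type and a tie-breaking order. Fix all pairs but one. Let $Q^0$ be the value of $Q_x(k)$ when that agent takes nothing. By Lemma A.2, $Q_x(k)\in\{Q^0-1,Q^0\}$ whatever her pair is.

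A function of $N$ independent variables that changes by at most one in each variable has variance at most $N/4$ (Boucheron, Lugosi, and Massart 2013, Corollary 3.2). The claim follows from Cantelli's inequality.

**Claim 3: $E\Lambda\le2\kappa\sqrt v$.** A priced object is out of stock after agent $\lfloor\tau^*_x\rfloor$ with probability at least $\frac12$. Claim 2 then gives $\bar Q_x(\lfloor\tau^*_x\rfloor)\le\sqrt v$. At most $\kappa$ objects run out in any realization, so at most $2\kappa$ objects are priced.

**Claim 4: $EH\le E\Lambda+\pi\kappa\sqrt v$.** Fix $x\in X$ and an agent $k\le\tau^*_x$. Let $\phi=\Pr(Q_x(k-1)=0)$. Condition 2 gives $\phi\le\frac12$, so $\phi/(1-\phi)\le\min\{2\phi,1\}$. Since $d_k$ is independent of the stock at $k$'s turn,
$$
\begin{aligned}
\Pr(d_k=x,\ Q_x(k-1)=0)&=\frac{\phi}{1-\phi}\Pr(d_k=x,\ Q_x(k-1)>0)\\
&\le2\phi\Pr(a_k=x)+\Pr(d_k=x,\ a_k\text{ unaffordable}).
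\end{aligned}
$$
Summed over $x$ and $k$, the left side is $EH$, and the last term is at most $E\Lambda$.

For the remaining term, note that $\Pr(a_k=x)=\bar Q_x(k-1)-\bar Q_x(k)$. By Claim 2, and because $g$ is decreasing, its sum over $k$ is at most
$$2\int_{\bar Q_x(N)}^{q_x}g(u)\,du\le2\,\frac{q_x-\bar Q_x(N)}{q_x}\int_0^{q_x}g(u)\,du\le\pi\sqrt v\,\frac{q_x-\bar Q_x(N)}{q_x}.$$
Each fraction is at most one, and their sum over $x$ is at most $N/n=T$. So their sum is at most $\kappa$, which proves the claim.

Together, the claims give $E[\delta]\le(4+\pi)\kappa\sqrt N/2\le4\kappa\sqrt N$. ∎

We analyze the plan of Section 4.2 in the generality needed for Section 5. Lotteries are over sets that are weakly preferred to $o$, and these have at most $r$ elements. Unit demand is the case $r=1$.

Let $P$ be the set of objects whose supply constraint binds in the plan, so $|P|\le\min\{m,rT\}$. Let $Z_x=\#\{k:x\in d_k\}$. Define
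$$q'_x=\begin{cases}Z_x,&x\in P,\\ \max\{q_x,Z_x\},&x\notin P,\end{cases}$$
and
$$\Delta=\|q-q'\|_1=\sum_{x\in P}(q_x-Z_x)^++\sum_{x\in X}(Z_x-q_x)^+.$$

**Lemma A.3.**

*(a) $E\Delta\le r\sqrt{2\kappa N}$.*

*(b) There are weights $\lambda_k>0$ and prices $p\ge0$, zero outside $P$, such that each $d_k$ maximizes $\lambda_ku_{\theta_k}(B)-\sum_{x\in B}p_x$ over sets $B$.*

*(c) If a matching $a$ differs from $d$ on $M$ agents, then $\delta(a)$ is at most $M$ plus the number of unassigned units in $P$. In particular, $\delta(a)\le(r+1)M+\Delta$.*

*(d) Run from supply $q'$, the planned dictatorship produces $d$. If all refined preferences are one-for-one, its outcome from supply $q$ differs from $d$ on at most $2r\kappa\Delta$ agents.*

**Proof.** (a) Each $Z_x$ is a sum of independent indicators, so $\mathrm{Var}\,Z_x\le EZ_x$. Also $EZ_x\le q_x$, with equality on $P$. Hence
$$E|q_x-q'_x|\le E|Z_x-EZ_x|\le\sqrt{EZ_x}.$$
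Since $\sum_xEZ_x\le rN$, this gives $E\Delta\le\sqrt{mrN}$.

If $EZ_x\ge n/2$, the displayed bound is at most $\sqrt{2/n}\,EZ_x$. Otherwise $x\notin P$ and
$$(Z_x-q_x)^+\le(Z_x-EZ_x-n/2)^+\le(Z_x-EZ_x)^2/(2n),$$
whose mean is also at most $\sqrt{2/n}\,EZ_x$. Summing gives $E\Delta\le r\sqrt{2TN}$. The two bounds together prove (a).

(b) The plans form a polytope. So for small $\epsilon>0$, a lexicographic maximizer also maximizes $\sum_k\epsilon^kV_k$. Take $\lambda_k=\epsilon^k$, and let $p$ be optimal dual variables for the supply constraints. Complementary slackness gives the statement.

(c) Delete the $M$ agents and the unassigned units in $P$. By (b), a Pareto improvement would strictly raise the total price of assigned units, which is impossible. The number of deleted units is at most $\sum_{x\in P}(q_x-Z_x)^++rM$.

(d) Suppose that, under supply $q'$, all agents before $k$ received their recommendations. Then $d_k$ is in stock, since $q'\ge Z$. Let $B$ be a set that type $\theta_k$ strictly prefers to $d_k$.

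Some $x\in B\setminus d_k$ is fully allocated by the plan to positions at most $k$. Otherwise we could send all later positions to $o$ and shift a little probability from $d_k$ to $B$, raising $V_k$ without changing $V_1,\dots,V_{k-1}$. This $x$ lies in $P$ and belongs to no $d_j$ with $j\ge k$. So its $q'_x=Z_x$ units are gone, and $B$ is unavailable. Agent $k$ therefore receives $d_k$.

Now move from $q'$ to $q$ in $\Delta$ unit steps. At each step, objects outside $P$ have at least $n$ units. So at most $\min\{m,|P|+rT\}\le2r\kappa$ objects end out of stock. Apply Lemma A.2 to each step. ∎

### Proof of Theorem 4

**Claim 1: Some Pareto efficient matching differs from $d$ on at most $2\kappa\Delta$ agents.** Among feasible matchings that maximize $\sum_k\lambda_ku_{\theta_k}(b_k)$, choose $b$ to agree with $d$ on as many agents as possible. It is Pareto efficient. Draw an edge $d_k\to b_k$ for each agent on whom they differ. Call an object *full* if $b$ assigns all its units.

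Consider returning the agents on a path from $x$ to $y$ to their recommendations. This uses one more unit of $x$ and one fewer of $y$. By Lemma A.3(b), it changes the objective by at least $p_x-p_y$. By the choice of $b$, the graph therefore has no cycle, and no path from a vertex that is not full to a vertex outside $P$. Here $o$ is neither full nor in $P$.

Decompose the edges into paths that run from vertices used less by $b$ than by $d$ to vertices used more. At most $(q_y-Z_y)^+$ paths end at a given $y\in P$. Every other path starts at a full object $x$, and at most $(Z_x-q_x)^+$ paths start there. So there are at most $\Delta$ paths.

On each path, every vertex is full or in $P$, except possibly the last vertex outside $P$. At most $\kappa$ objects are full and $|P|\le\kappa$. So each path has at most $2\kappa$ edges, which proves the claim.

**Claim 2: Both bounds hold.** The planned dictatorship gives each agent a favorite option in stock, so it is greedy. Claim 1 and Lemma A.3(d) give $\rho\le4\kappa\Delta$. Lemma A.3(a) then gives part (i).

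The mechanism in part (ii) differs from $d$ on $\sum_x(Z_x-q_x)^+$ agents. It leaves $\sum_{x\in P}(q_x-Z_x)^+$ units in $P$ unassigned. So $\delta\le\Delta$ by Lemma A.3(c), and Lemma A.3(a) gives part (ii). ∎

### Proof of Theorem 5

Use the relay with further objects $z_1,\dots,z_L$, each with $h$ units. For each $i$, the source has $2s$ periods in which an agent has the preference $z_i\succ u_1\succ v_1\succ o$ with probability $\frac12$, and is otherwise idle. Greediness forces
$$W=\min\Big\{h,\sum_{i=1}^L(D_i-h)^+\Big\},$$
where the $D_i$ are independent $\mathrm{Bin}(2h,\frac12)$ variables.

**Claim 1: A certainty-equivalent mechanism has $U_j=0$ for every $j$.** We use induction over the periods of the first phase. Consider a period in the block of $\mathsf A_j$. Suppose every earlier $\mathsf A_i$ agent received $u_i$. Then all of the $v_i$ are untouched, and the stock of $u_j$ equals the number of $\mathsf A_j$ agents still to be placed.

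Consider the fractional allocation computed in this period. Expected demand for each $z_i$ equals its supply, so greediness gives every source agent her first choice. It then gives $\mathsf C_1,\dots,\mathsf C_{j-1}$ their first choices in turn. Only $\mathsf A_j$ and $\mathsf C_j$ therefore use stage $j$.

If a mass $\epsilon>0$ of $\mathsf A_j$ receives $v_j$, greediness gives $u_j$ to a mass $\epsilon$ of $\mathsf C_j$. Exchanging these masses contradicts ordinal efficiency. So all current arrivals receive $u_j$.

**Claim 2: Both statements hold.** By Lemma 1, there are $KW$ disjoint improving swaps. Take $K$ and $s$ as in (1), and $L=K$. The market has $3K$ objects and $4Ks$ periods, and we pad it with idle periods. Lemma A.1 gives
$$E[\delta]\ge K\gamma\min\{h,K\sqrt{2h}/4\},$$
and (1) gives the first statement.

For the second, take $s=1$, $L=\lceil(T\sqrt n)^{1/2}\rceil$, and $K=\lfloor T/2\rfloor-L$. As in the proof of Corollary 1, $W=n$ with probability tending to one. The swaps then cover $2Kn=(1-o(1))N$ agents. ∎

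### Proof of Theorem 6

**Claim 1: Part (i) holds.** The planned dictatorship is greedy, since each agent receives a best subset of the objects in stock at her turn. Lemma A.3 gives
$$\delta\le\big(2r(r+1)T+1\big)\Delta,\qquad E\Delta/N\le r\sqrt{2/n}.$$

**Claim 2: Part (iii) holds.** Compare the runs of the planned dictatorship from $q$ and from $q'$. An agent who chooses differently takes, in one run, an object that is out of stock in the other. Charge her to such an object.

At most $rT$ objects run out under $q$, and at most $|P|+rT\le2rT$ under $q'$. Order these objects by the first time they are out of stock in either run. Let $M_i$ be the number of agents charged to the $i$th.

When the $i$th object first runs out in one run, every agent who has so far chosen differently is charged to an earlier object. Its stock in the other run is therefore at most $\Delta+\sum_{j<i}M_j$, and this bounds $M_i$. Hence $\sum_iM_i\le(2^{3rT}-1)\Delta$. Lemma A.3 gives the greedy bound.

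For the non-greedy bound, assign $d_k$ if it is in stock and $o$ otherwise. At most $(Z_x-q_x)^+$ agents are refused because of $x$. So at most $\Delta$ are refused in total, and Lemma A.3 applies again.

For part (ii), fix $A$ and distinct $x,y,y'\in A$ such that $\mathrm{Ch}(A)$ and $\mathrm{Ch}(A\setminus\{x\})$ differ in both $y$ and $y'$. Necessarily $x\in\mathrm{Ch}(A)$. Call an object *fresh* if no earlier agent accepts a set containing it. Suppose $r$ dummy objects are already out of stock.

**Claim 3: Given an object with stock $w$, five periods of deterministic arrivals force another object to have stock $2\min\{w,n\}$.** A *gate* is one period of agents who all have the same copy of $R$. The role of $x$ is played by the input object. The other elements of $A$ are played by fresh objects with $n$ units, and those of $Y\setminus A$ by dummies.

Any fresh object that one of these agents lacks is in stock at the end of the period, because at most $n-1$ others took it. By greediness, she receives $\mathrm{Ch}(A)$ if she holds the input or if it remains in stock. Otherwise she receives $\mathrm{Ch}(A\setminus\{x\})$. So exactly $\bar w=\min\{w,n\}$ agents receive $\mathrm{Ch}(A)$.

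The object playing $y$ is left with stock $\bar w$ if $y\notin\mathrm{Ch}(A)$, and with stock $n-\bar w$ if $y\in\mathrm{Ch}(A)$. In the second case, use it as the input to another gate. The object playing $y$ there is left with stock $\bar w$. Treat $y'$ in the same way. After at most three periods, two objects $e$ and $e'$ each have stock $\bar w$.

Now take a fresh object $z$ with $2n$ units. Add one period of $e\succ z\succ o$ and one of $e'\succ z\succ o$. The stock of $z$ becomes $2n-2(n-\bar w)=2\bar w$.

**Claim 4: Part (ii) holds.** Use the relay with $s=1$ and $K=\lfloor T/4\rfloor$. Let $L=\lfloor T/20\rfloor$. The source has four steps.

1. Exhaust the $r$ dummies, of $n$ units each, in $r$ periods.
2. For two periods, each agent wants only a given fresh object with $n$ units with probability $\frac12$, and is otherwise idle. This leaves stock $w_0=(n-D)^+$, where $D\sim\mathrm{Bin}(2n,\frac12)$.
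3. Apply Claim 3 $L$ times in succession. The last object $z$ has stock $w_L$ with $\min\{w_L,n\}=\min\{2^Lw_0,n\}$.
4. Add one period of $z\succ u_1\succ v_1\succ o$.

The market uses at most $2K+5L+r+3\le T$ periods, and we pad it with idle periods. Greediness forces $W=n-\min\{2^Lw_0,n\}$. This variable is independent of the $U_j$, and $n$ is one of its medians. By Lemmas 1 and A.1,
$$E[\delta]\ge K\,E[n-W]\ge K\gamma\min\{n,\;2^L\sqrt{2n}/4\}.$$
Since $K\ge T/8$ and $2^L\ge2^{T/20}/2$, part (ii) follows. ∎
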